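# Discrete-Time Explicit Reference Governor with Noisy Samples: Worst-Case Transfer Time and a Sampling Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An explicit reference governor (ERG) enforces constraints by keeping a Lyapunov function below a threshold $\delta^2$. A digital ERG sees only noisy samples of the state, and the noise may be much larger than $\delta$. We consider a disturbance-free nonlinear plant known through its equilibria, a smooth Lyapunov function with quadratic bounds, and a linear growth bound $\Lambda$. The sensor is unbiased and sub-Gaussian. If the sampling period satisfies $\Lambda h<\pi/2$, a closed-form ERG completes any given path of margin $\delta$ without violating the constraints, with probability at least $1-\alpha$.

On a linear benchmark with Gaussian noise and polynomially small $\alpha$, we determine, up to constants, the least transfer time of any sampled-data governor that is safe for this class of plants. For a long path of length $L$, isotropic noise of level $\sigma$ in dimension $n$, and small $\delta$, it is of order $L\sigma^3\sqrt{n\Lambda h^3}\,\delta^{-4}\log(1/\alpha)$, and the proposed ERG attains it. The constant $\pi/2$ cannot be increased: above it, in high dimension, an unbiased quantizer forces a transfer time quadratic in $L$.

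## 1. Introduction

Many control systems must respect state and input constraints on hardware that cannot run an optimizer. Reference governors handle constraints by modifying the set-point of a loop that is already stable [1]. The ERG [2, 3] is the closed-form member of this family. It moves the reference at a speed set by the gap between a threshold and the current value of a Lyapunov function. Its safety argument needs neither a prediction model nor a decay rate.

Momani and Hosseinzadeh [4] asked which guarantees survive when the ERG runs at sampling instants, and proposed a state-dependent gain. Nakano et al. [5] test the safety margin periodically. Both works take the state as exactly known. The governors in [6, 7] allow measurement errors, but they use a linear model or model set and reserve a margin for the worst-case error. Two questions about digital implementation remain. Can a governor without a model operate when its margin is smaller than the sensor noise? How does its best possible speed depend on the sampling period?

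This paper answers both questions for disturbance-free plants and unbiased sub-Gaussian sensors. Three times enter the answer:

- $\tau$, the time constant of the plant;
- $T_E$, the time needed to measure the size of the tracking error to accuracy $\delta$;
- $T_P$, the time needed to measure the one component of that error on which the reference does work.

Certifying the Lyapunov function before each step of size $\delta$ costs $\tau+T_E$ per step. We show that the cost can be reduced to the **geometric mean**
$$\sqrt{(\tau+T_P)(\tau+T_E)}.$$
Theorem 2 proves this for exponentially settling nonlinear plants with $\Lambda h<\pi/2$, apart from a start-up term and a term that appears when the shape of the Lyapunov function varies along the path. Theorems 1 and 3 show, on a linear benchmark with a long path and polynomially small failure probability, that no sampled-data governor safe for the whole class does better in order. This covers randomized, adaptive and optimization-based governors. The same theorems show that $\pi/2$ is the exact dimension-free threshold for a transfer time linear in the distance. We know of no earlier matching bounds for governors with noisy measurements.

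Several ingredients come from other fields. Adding up injected energy is the idea of passivity observers [8] and set-position modulation [9]. The quadratic relation between distance and dissipation is familiar in thermodynamics [10], and the difficulty of telling dissipated energy from hidden energy appears in [11]. We also use the Gaussian linearization of [12], random-sign alternatives [13], and a change of measure as in [14]. The threshold is related to the SNR walls of [15].

Section 2 states the problem. Section 3 analyzes the two operating modes of the governor and proves the lower bound. Section 4 gives the governor and the main theorems. Section 5 treats two examples, and Section 6 concludes.

**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Each theorem says what $C$ may depend on.

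## 2. Problem Statement

Consider the pre-stabilized system
$$\dot x=f(x,v),\qquad x\in\mathbb R^n,\quad v\in\mathbb R^m,\tag{1}$$
subject to constraints $c_i(x,v)\ge0$. The field $f$ is unknown and locally Lipschitz in $x$. The equilibria $\bar x_v$ and a Lyapunov function $V$ are known. As in [4], $V$ has quadratic bounds, which we normalize to
$$\|x-\bar x_v\|^2\le V(x,v)\le K\|x-\bar x_v\|^2.\tag{2}$$

**Assumption 1.** For each constant $v$, the function $V$ is nonincreasing along solutions and tends to zero. Moreover, $\|f(x,v)\|\le\Lambda\|x-\bar x_v\|$ for a known $\Lambda>0$.

The attraction field of an ERG fixes the path of the reference, and the safety margin only sets its timing. We therefore take as given a path $\gamma:[0,L]\to\mathbb R^m$ from the initial reference to the target $r$. Write $\bar x(s)=\bar x_{\gamma(s)}$ and $V(x,s)=V(x,\gamma(s))$. The parametrization satisfies $\|\bar x(s')-\bar x(s)\|\le|s'-s|$. The path has *margin* $\delta>0$, meaning that $V(x,s)\le\delta^2$ implies all the constraints. Initially $V(x(0),0)\le\delta^2$.

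**Assumption 2.** $V(\cdot,s)$ is $C^2$, and $\|\nabla_x^2V(x,s')-\nabla_x^2V(x,s)\|\le2\beta|s'-s|$.

A quadratic $V$ with a constant matrix has $\beta=0$. For a step $a=s'-s>0$, put $e=x-\bar x(s)$ and $g(s,s')=\nabla_xV(\bar x(s),s')/(2a)$. Expanding $V(\cdot,s')-V(\cdot,s)$ at $\bar x(s)$ gives
$$V(x,s')\le V(x,s)+2a\,g^\top e+Ka^2+\beta a\|e\|^2.\tag{3}$$
Taking $e=-ag/\|g\|$ and using $V\ge0$ shows that $2\|g\|\le3K$ whenever $\beta a\le1$.

At time $kh$ the governor receives $y_k=x(kh)+w_k$. It then selects a reference and holds it on $[kh,(k+1)h)$.

**Assumption 3.** There is a known matrix $\Sigma\succeq0$ such that, conditionally on the past and on $x(kh)$,
$$\mathbb E\exp(u^\top w_k)\le\exp(u^\top\Sigma u/2)\qquad\text{for all }u\in\mathbb R^n.$$

The law of the noise may be unknown and may depend on the state. Let $\sigma^2$ be the supremum of $g^\top\Sigma g$ over steps with $\beta a\le1$, so that $\sigma^2\le3K^2\|\Sigma\|$. For a confidence exponent $\ell>0$, define
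$$T_P=h\ell\,\frac{\sigma^2}{\delta^2},\qquad T_E=h\ell\left(\frac{\|\Sigma\|}{\delta^2}+\Lambda h\,\frac{\|\Sigma\|_F^2}{\delta^4}\right).\tag{4}$$

To bound the transfer time, we say that the plant has *time constant* $\tau$ and *overshoot* $C_0\ge1$ if
$$\|x(kh)-\bar x(s_k)\|\le C_0\Big(e^{-(k-i)h/\tau}\|x(ih)-\bar x(s_i)\|+\sum_{l=i+1}^ke^{-(k-l)h/\tau}(s_l-s_{l-1})\Big)\tag{5}$$
for all $i\le k$ and every nondecreasing sequence of path parameters $s_k$ that keeps $V\le\delta^2$. Stable linear plants satisfy (5). So does any plant with an exponentially decaying, quadratically bounded Lyapunov function whose square root is Lipschitz in $s$. The governor need not know $\tau$ or $C_0$.

**Problem 1.** Given $\alpha\in(0,1)$, find a governor that reaches $r$ and, for every plant satisfying Assumption 1, violates the constraints on $[0,\infty)$ with probability at most $\alpha$. Determine how fast such a governor can be.

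## 3. Theoretical Analysis

### 3.1. Audits and advances

The governor has two modes. An *audit* holds the reference and tests whether $V$ is small. An *advance* moves the reference and estimates only the increase in $V$ that the motion causes.

Suppose $\Lambda h<\pi/2$, and set
$$\chi=\cos(\max\{1,\Lambda h\}),\qquad\eta=\frac{\chi\delta^2}{12K},\qquad p=\max\Big\{1,\Big\lfloor\frac1{2\Lambda h}\Big\rfloor\Big\},\qquad S=\frac\Sigma p.$$
An audit collects $2B$ consecutive groups of $p$ samples. Let $A_l$ be the average of $y_k-\bar x_v$ over group $l$. The audit is *passed* if
$$\hat E:=\frac1B\sum_{i=1}^BA_{2i-1}^\top A_{2i}\le2\eta.\tag{6}$$

**Lemma 1.** *Let $B\ge16\ell(\delta^2\|S\|+\|S\|_F^2)/\eta^2$, and let $V\le\delta^2$ at the first sample of an audit. With conditional probability at least $1-4e^{-\ell}$:*

*(i) if the audit is passed, then $V\le\delta^2/4$ at its last sample;*

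*(ii) if $V\le\eta$ at its first sample, then the audit is passed.*

*Proof.* By Assumption 1, the error $e=x-\bar x_v$ either vanishes identically or turns with angular speed at most $\Lambda$. Two samples in the same pair of groups are at most $(2p-1)h$ apart. The angle between their errors is thus at most $\max\{1,\Lambda h\}$. Let $E$ be the value of $\hat E$ without noise. By (2) and the monotonicity of $V$,
$$\chi V_{\rm last}/K\le E\le V_{\rm first}.$$
Both claims therefore hold when $|\hat E-E|\le\eta$.

Let $\omega_l$ be the average noise in group $l$. It is conditionally sub-Gaussian with matrix $S$. Write
$$B(\hat E-E)=Z_1+Z_2,\qquad Z_1=\sum_{l=1}^{2B}u_l^\top\omega_l,\qquad Z_2=\sum_{i=1}^B\omega_{2i-1}^\top\omega_{2i}.$$
The vectors $u_l$ are group averages of the true error. They are determined when the audit starts, and $\|u_l\|\le\delta$. Hence
$$\mathbb P(|Z_1|>B\eta/2)\le2\exp\big(-B\eta^2/(16\delta^2\|S\|)\big)\le2e^{-\ell}.$$

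Let $G$ be an independent standard Gaussian vector, and let $|t|\,\|S\|\le1/2$. Conditionally on the earlier pairs,
$$\mathbb Ee^{t\omega_{2i-1}^\top\omega_{2i}}\le\mathbb Ee^{t^2\omega_{2i-1}^\top S\omega_{2i-1}/2}=\mathbb Ee^{tG^\top S^{1/2}\omega_{2i-1}}\le\det(I-t^2S^2)^{-1/2}\le e^{t^2\|S\|_F^2}.$$
Chernoff's bound with $t=\pm\eta/(4\delta^2\|S\|+4\|S\|_F^2)$ gives $\mathbb P(|Z_2|>B\eta/2)\le2e^{-\ell}$. ∎

An advance with parameters $N$, $\ell$ and gain $\kappa\le1/(16K)$ uses the step
$$a=\min\Big\{\frac{\kappa\delta}{\sqrt N},\ \frac{\delta^2}{24\sigma\sqrt{N\ell}},\ \frac1{8\beta N}\Big\},\tag{7}$$
where $1/0=\infty$. Starting from $W=0$, it performs the following update at $N$ consecutive samples:
$$\begin{aligned}a_k&=\min\{a,L-s_{k-1}\},\qquad s_k=s_{k-1}+a_k,\qquad v(kh)=\gamma(s_k),\\W&\leftarrow W+2a_k\,g(s_{k-1},s_k)^\top\big(y_k-\bar x(s_{k-1})\big)+Ka_k^2.\end{aligned}\tag{8}$$
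The advance ends early if $s_k=L$. It is *interrupted* as soon as $W>\delta^2/4$.

**Lemma 2.** *Let $h>0$ be arbitrary, and let $V\le\delta^2/4$ before the first step of an advance. With conditional probability at least $1-2e^{-\ell}$:*

*(i) $V\le\delta^2$ throughout the advance;*

*(ii) if the advance is interrupted, it has covered more than $\delta/(32K)$, and hence $\kappa\sqrt N>1/(32K)$;*

*(iii) if (5) holds with $\tau\ge h$, and $\kappa\le\sqrt{h/\tau}/(128KC_0)$, the advance is not interrupted.*

*Proof.* Put $e_k=x(kh)-\bar x(s_{k-1})$ and $g_k=g(s_{k-1},s_k)$. Then $W=W^0+M$, where
$$W^0=\sum_k(2a_kg_k^\top e_k+Ka_k^2),\qquad M=\sum_k2a_kg_k^\top w_k.$$
The coefficients of $M$ are fixed when the advance starts. By the maximal inequality for exponential supermartingales, $|M|\le\delta^2/8$ throughout, except with probability at most $2\exp(-\delta^4/(512Na^2\sigma^2))\le2e^{-\ell}$. Assume this bound holds.

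(i) Suppose $V\le\delta^2$ before step $k$. There has been no interruption, so the earlier steps contribute at most $\delta^2/4+\delta^2/8$ to $W^0$. Step $k$ contributes at most $4Ka\delta\le\delta^2/4$. The last terms of (3) sum to at most $\beta Na\delta^2\le\delta^2/8$. Since $V$ starts at or below $\delta^2/4$ and does not increase between samples, $V\le\delta^2$ after step $k$.

(ii) An interruption requires $W^0>\delta^2/8$, while $W^0\le4K\delta\sum a_k$. Also $\sum a_k\le\kappa\delta\sqrt N$.

(iii) Put $\nu=\tau/h\ge1$. If $N\le\nu$, the claim follows from (ii). Otherwise let $i$ be the first sample of the advance. Since $\sum_{j\ge0}e^{-j/\nu}\le2\nu$, inequality (5) gives
$$\|e_k\|\le a+C_0\big(\delta e^{-(k-i)/\nu}+2\nu a\big).$$
Consequently
$$W^0\le6KC_0\nu a\delta+10KC_0\nu Na^2\le16KC_0\kappa\sqrt\nu\,\delta^2\le\delta^2/8.\qquad∎$$

### 3.2. A lower bound for all governors

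We use the following benchmark. Let $x=(\xi,z,\vartheta)\in\mathbb R^m\times\mathbb R^{2d}\times\mathbb R$ with $m\le2d$, and set
$$\bar x_v=(v,0,0),\qquad V=\|x-\bar x_v\|^2,\qquad x(0)=(0,0,\delta/2),\qquad r=Lb,$$
where $b$ is a unit vector. There is one input constraint and one state constraint:
$$\|v-\xi\|\le\delta,\qquad\|z\|\le\delta.\tag{9}$$
Let $\mathcal F$ be the class of plants satisfying Assumption 1. The nominal plant is $f_0=-(x-\bar x_v)/\tau$. We consider two sensors.

- **(G)** The noise is i.i.d. Gaussian with covariance $\Sigma=\operatorname{diag}(\sigma_1^2I_m,\sigma_2^2I_{2d+1})$, where $0<\sigma_1\le\sigma_2$.
- **(Q)** As in (G) with $\sigma_2\ge\delta$, except that $z$ is quantized. Fix a regular simplex in $\mathbb R^{2d}$, centred at $0$, whose vertices have norm $\delta$. Inside the simplex, the sensor returns a random vertex, with the barycentric coordinates of $z$ as probabilities. Outside it returns $z$.

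Sensor (Q) is unbiased, so it satisfies Assumption 3 by Hoeffding's lemma. Along $\gamma(s)=sb$ we have $K=1$, $\beta=0$ and $\sigma=\sigma_1$. The plant $f_0$ satisfies (5) with $C_0=1$.

A *governor* is now any measurable rule that selects $v(kh)\in\mathbb R^m$ from $y_0,\dots,y_k$ and a random seed. It may know $f_0$, $x(0)$ and the sensor. It is *$\alpha$-safe* if, for each plant in $\mathcal F$, it violates (9) with probability at most $\alpha$. Its transfer time is $T=\inf\{t:\|x(t)-\bar x_r\|\le\delta\}$. Define
$$\mathcal T=\min\Big\{\frac{L^2}{\delta^2}(\tau+T_P),\ \frac L\delta\sqrt{(\tau+T_P)(\tau+T_E)}\Big\}.\tag{10}$$

**Theorem 1.** *On the benchmark, let $\tau\ge\max\{h,8/\Lambda\}$, $L\ge64\delta$, $\alpha\le1/256$ and $\ell=\log(1/\alpha)$. There is an absolute constant $c>0$ such that every $\alpha$-safe governor, applied to $f_0$, satisfies the following with probability at least $1/2$.*

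*(a) With sensor (G) and $\Lambda h<\pi/2$, we have $T\ge c\,\mathcal T$.*

*(b) With sensor (Q) and $\Lambda h>\arccos(-\frac1{2d})+4h/\tau$, we have $T\ge c\,(L/\delta)^2(\tau+T_P)$.*

*Proof.* In case (b), put $T_E=\infty$, so that both claims read $T\ge c\mathcal T$. Note that $T_P\le T_E$. Let $c_0=10^{-6}$.

*Part I: reduction to one segment.* On $f_0$, the constraints give $\|\dot\xi\|\le\delta/\tau$. Thus $T\ge\tau(L-\delta)/\delta$ with probability at least $1-\alpha$. This proves the theorem when $\tau\ge c_0T_E$.

Assume therefore that $\tau<c_0T_E$, and set
$$R=\min\Big\{\frac L{4\delta},\ 16\sqrt{\frac{\tau+T_E}{\tau+T_P}}\Big\}\ge16,\qquad T'=c_0R^2(\tau+T_P)\le512c_0T_E.$$
The interval $[0,L-\delta]$ contains $J\ge L/(3R\delta)$ consecutive segments of length $(R+2)\delta$. Fix one of them, with left end $s_0$. Let $t_0$ and $t_1$ be the first times at which $b^\top\xi$ reaches its two ends on the nominal plant. Call the crossing *fast* if $t_1\le t_0+T'<\infty$.

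We will show that a fast crossing has probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ fewer than half of the crossings are then fast. On that event $T\ge JT'/2\ge c_0\mathcal T/24$.

*Part II: a competing plant.* Put $\varepsilon=4/R$ if $T_P>\tau$, and $\varepsilon=0$ otherwise. Let $\zeta(t)$ be a curve on the unit sphere of $\mathbb R^{2d}$ with Lipschitz derivative and $\|\dot\zeta\|\le\Lambda-4/\tau$. Define
$$\psi=\min\{1,(b^\top\xi-s_0)_+/\delta\},\qquad\rho=\zeta^\top z,\qquad u=\xi-v+\varepsilon\psi\rho\,b,$$
and consider
$$\begin{aligned}\dot\xi&=-u/\tau,\qquad\dot\vartheta=-\vartheta/\tau,\\\dot z&=(\dot\zeta\zeta^\top-\zeta\dot\zeta^\top)z+\frac\psi\tau\Big(\frac{\|u\|^2}{\max\{\delta,\|u\|,|\rho|\}}-\varepsilon b^\top u\Big)\zeta.\end{aligned}\tag{11}$$
For constant $v$,
$$\frac\tau2\dot V=-\vartheta^2-\|u\|^2+\frac{\psi\rho\|u\|^2}{\max\{\delta,\|u\|,|\rho|\}}\le0.$$
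Since $\|u\|\le\sqrt2\|x-\bar x_v\|$, the field has norm at most $(\|\dot\zeta\|+4/\tau)\|x-\bar x_v\|\le\Lambda\|x-\bar x_v\|$.

To make the plant time-invariant, fix a horizon $H$ and replace $t$ by $(\tau\log(\delta/(2\vartheta)))_+$. Take a convex combination of this field and $f_0$, with a weight that is Lipschitz in $\vartheta$. Give (11) the weight $1$ for $\vartheta\ge\frac\delta2e^{-H/\tau}$ and the weight $0$ for $\vartheta\le\frac\delta4e^{-H/\tau}$. Both inequalities above persist, and every solution eventually follows $f_0$. The resulting plant belongs to $\mathcal F$, and from $x(0)$ it follows (11) on $[0,H]$.

Let $x^0$ and $x^1$ be the nominal and competing trajectories driven by the *same* references. They agree until $t_0$. On $[0,H]$ we have $z^1=\rho\zeta$, where $\rho(0)=0$ and
$$\dot\rho=\varepsilon\psi\,b^\top\dot\xi^1+\frac{\psi\|u\|^2}{\tau\max\{\delta,\|u\|,|\rho|\}}.\tag{12}$$
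The first term is $\varepsilon$ times the derivative of $\Psi=\int_{s_0}^{b^\top\xi^1}\psi\ge0$. Hence $\rho\ge\varepsilon\Psi\ge0$. Neither $\rho$ nor $\xi^1$ depends on the curve $\zeta$. Finally,
$$\tau\tfrac{d}{dt}(\xi^1-\xi^0)=-(\xi^1-\xi^0)-\varepsilon\psi\rho\,b,$$
so $\|\xi^1-\xi^0\|\le\varepsilon\delta$ until $x^1$ violates (9).

*Part III: a fast crossing makes $x^1$ violate the constraints.* Let $t_e=\min\{t_0+T',H\}$ and $F_H=\{t_1\le t_e\}$. Suppose that $F_H$ occurs and that $x^1$ satisfies (9) on $[0,t_1)$.

If $\varepsilon>0$, then $b^\top\xi^1(t_1)\ge s_0+(R+1)\delta$. Hence $\Psi(t_1)\ge R\delta$ and $\rho(t_1)\ge4\delta$.

If $\varepsilon=0$, then $\xi^1=\xi^0$ and $\dot\rho=\psi\tau\|\dot\xi^1\|^2/\delta$. The plant travels at least $R\delta$ with $\psi=1$ in time at most $T'\le2c_0R^2\tau$. By the Cauchy–Schwarz inequality, $\rho(t_1)\ge\tau R^2\delta/T'\ge4\delta$.

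Both cases contradict (9). So on $F_H$ the trajectory $x^1$ violates (9) before $t_e$.

*Part IV: the samples do not reveal the difference.* Regard both trajectories as functions of the seed and the observations, and let $\mathbb P$ be the nominal law of these data. Let $k^*$ be the first $k$ such that $kh\ge t_e$ or $x^1$ violates (9) on $[0,kh)$. Put $\mathcal K=\{k<k^*:kh>t_0\}$. Whether $k\in\mathcal K$ is determined before $y_k$ is seen, and $|\mathcal K|\le1+T'/h$.

Draw $\zeta$ at random, as specified below. Let $\mathbb Q$ be the law, averaged over $\zeta$, under which the sensor reads $x^1(kh)$ for $k\in\mathcal K$ and $x^0(kh)$ otherwise. Before $k^*$, these are exactly the observations of the competing plant. They determine whether $x^1$ violates (9) before $t_e$. By $\alpha$-safety and Part III, $\mathbb Q(F_H)\le\alpha$.

Because $\xi^1$, $\rho$ and $\mathcal K$ do not depend on $\zeta$, the ratio $d\mathbb Q/d\mathbb P$ is the product of a factor for $\xi$ and a factor for $z$. The factor for $\xi$ contributes at most
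$$\Big(1+\frac{T'}h\Big)\frac{\varepsilon^2\delta^2}{2\sigma_1^2}=\frac{(T'+h)\varepsilon^2\ell}{2T_P}\le\Big(16c_0+\frac1{32}\Big)\ell\tag{13}$$
to the relative entropy $\mathrm{KL}(\mathbb P\|\mathbb Q)$. It remains to treat the factor for $z$.

*Case (a).* Let $\nu_0,\nu_1,\dots$ be independent. For even $j$, let $\nu_j$ be uniform on $\{\pm d^{-1/2}\}^d\times\{0\}$. For odd $j$, let it be uniform on $\{0\}\times\{\pm d^{-1/2}\}^d$. During the $j$th time interval of length $5/\Lambda$, turn $\zeta$ from $\nu_j$ to $\nu_{j+1}$ through the angle $\frac\pi2(3\theta^2-2\theta^3)$, where $\theta$ is the elapsed fraction of the interval. Then $\|\dot\zeta\|\le\Lambda/2\le\Lambda-4/\tau$.

We have $\zeta=\sum_j\phi_j(t)\nu_j$ with $\sum_j\phi_j^2=1$. Each $\phi_j$ is nonzero at no more than $12/(\Lambda h)$ samples. Averaging over the signs shows that the factor for $z$ is $\prod_j\prod_{i=1}^de^{-Q_j/2}\cosh Y_{ji}$, where
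$$Y_{ji}=\sum_{k\in\mathcal K}\frac{\rho(kh)\phi_j(kh)}{\sqrt d\,\sigma_2^2}\,y_k^{(j,i)},\qquad Q_j=\sum_{k\in\mathcal K}\frac{\rho(kh)^2\phi_j(kh)^2}{d\sigma_2^2}\le\bar Q:=\frac{12\delta^2}{\Lambda hd\sigma_2^2}.$$
Here $y_k^{(j,i)}$ is the measurement of the $i$th coordinate of the block that carries $\nu_j$.

Under $\mathbb P$, the partial sums of $Y=Y_{ji}$ have conditionally centred Gaussian increments, with predictable variation $Q=Q_j$. Hence $\mathbb EY^2=\mathbb EQ$ and $\mathbb E(Y^4-6Y^2Q+3Q^2)=0$. It follows that $\mathbb EY^4\le6\bar Q\,\mathbb EQ$. Since $\log\cosh Y\ge\max\{0,Y^2/2-Y^4/12\}$,
$$\mathbb E(Q/2-\log\cosh Y)\le\tfrac12\min\{1,\bar Q\}\,\mathbb EQ.$$
Sum over $i$ and $j$, and use $\|\Sigma\|_F^2\le5d\sigma_2^4$. The contribution of $z$ is at most
$$\Big(1+\frac{T'}h\Big)\frac{\delta^2}{2\sigma_2^2}\min\{1,\bar Q\}\le\frac{60(T'+h)\ell}{T_E}\le60\cdot513\,c_0\ell.\tag{14}$$

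*Case (b).* Let the points $\delta\zeta(kh)$ be independent uniform vertices of the simplex. Distinct vertices are separated by the angle $\arccos(-1/(2d))$. The hypothesis therefore lets $\zeta$ pass from each to the next, at rest at both ends, with speed at most $\Lambda-4/\tau$. The likelihood ratio of the $z$-measurement $y_k^z$ is
$$1-\frac{\rho(kh)}\delta+(2d+1)\frac{\rho(kh)}\delta\,\mathbf 1\{y_k^z=\delta\zeta(kh)\}.$$
Its average over $\zeta(kh)$ is $1$. By independence, the factor for $z$ equals $1$.

In both cases $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\ell/8$. The data-processing inequality gives $\mathbb P(F_H)\,\ell\le\ell/8+\log2$, so $\mathbb P(F_H)\le1/4$. Letting $H\to\infty$ proves the claim of Part I. ∎

## 4. Discrete-Time ERG with Noisy Samples

Algorithm 1 combines the two modes. We call each audit or advance a *window*, and number the windows $j=1,2,\dots$. Choose any $\hat\tau\ge h$. It serves as a guess of the time constant and affects only the speed. Window $j$ uses
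$$\ell_j=\log\frac{8j^2}\alpha,\qquad B_j=\Big\lceil\frac{\hat\tau}{ph}+\frac{16\ell_j(\delta^2\|S\|+\|S\|_F^2)}{\eta^2}\Big\rceil,\qquad N_j=2pB_j.\tag{15}$$

> **Algorithm 1.**
> 1. Set $s\leftarrow0$, $j\leftarrow0$ and $\kappa\leftarrow\sqrt{h/\hat\tau}/(16K)$.
> 2. Increment $j$ and run the audit (6) with $B_j$. Repeat until an audit is passed.
> 3. Increment $j$ and run the advance (7)–(8) with $N_j$, $\ell_j$ and $\kappa$.
> 4. If the advance was interrupted, set $\kappa\leftarrow\kappa/2$.
> 5. If $s<L$, go to line 2. Otherwise hold $v=r$.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $\Lambda h<\pi/2$. With probability at least $1-\alpha$, Algorithm 1 has all of the following properties.*

*(i) The constraints hold for all $t\ge0$.*

*(ii) The reference reaches $r$ at a finite time $T_r$, and $x(t)\to\bar x_r$.*

*(iii) If the plant satisfies (5) with $\tau\ge\max\{\hat\tau,1/\Lambda\}$, then*
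$$T_r\lesssim\frac L\delta\sqrt{(\tau+T_P)(\tau+T_E)}+\Big(\beta L+\log\frac{2\tau}{\hat\tau}\Big)(\tau+T_E),\tag{16}$$
*where $\ell=\log\big((2+L/\delta+\beta L+\tau/h)/\alpha\big)$ in (4). The constant depends only on $K$, $C_0$ and $\chi$.*

*Proof.* Since $\sum_j4e^{-\ell_j}<\alpha$, with probability at least $1-\alpha$ every window that meets the hypothesis of its lemma also meets the conclusion. We work on this event.

(i) By induction, each audit starts with $V\le\delta^2$ and each advance starts with $V\le\delta^2/4$. Hence $V\le\delta^2$ at all times.

(ii) Every run of consecutive audits ends, because $V\to0$ under a held reference. The sequence $N_j$ is nondecreasing, and (15) gives
$$N_j\ge\hat\tau/h,\qquad N_j\ge\ell_j\sigma^2/\delta^2,\qquad N_{j+1}\le2N_j.\tag{17}$$
By Lemma 2(ii) and the initial value of $\kappa$, we have $\kappa\ge1/(64K\sqrt{N_j})$ in window $j$. By (7), (17) and Lemma 2(ii), every advance except the last covers at least $\min\{\delta/(64K),1/(8\beta)\}$. There are therefore $O(1+L/\delta+\beta L)$ advances. After the last one, $V\to0$.

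(iii) By Lemma 2(iii), there are $O(\log(2\tau/\hat\tau))$ interruptions, and $\kappa\gtrsim\sqrt{h/\tau}$ throughout. Thus, in window $j$,
$$1/\kappa\lesssim\sqrt{\min\{N_j,\tau/h\}}.\tag{18}$$

By (5), $V\le\eta$ once the reference has been held for a time $C_1\tau$, where $C_1$ depends only on $K$, $C_0$ and $\chi$. Any audit that starts after that time is passed. So all but the last two audits of a run take at most $C_1\tau$ in total. By (17), the run after window $j$ lasts $O(\tau+N_jh)$, and the first run lasts $O(\tau+N_1h)$.

Each run contains $O(\tau/h)$ audits, so $\ell_j\lesssim\ell$ for every window used. Since $ph\le\tau$ and $1/p\le4\Lambda h$, it follows that $N_jh\lesssim\tau+T_E$.

Consider an advance that completes all $N_j$ steps of size $a$, and put $D=N_jh$. By (7), (17) and (18), its length $aN_j$ satisfies
$$\frac1{aN_j}\lesssim\frac1\delta\sqrt{\min\Big\{1,\frac{\tau+T_P}D\Big\}}+\beta.$$
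This advance and the audits after it last $O(\tau+D)$. Treating $D\le\tau$ and $D>\tau$ separately, their time per unit length is
$$\lesssim\frac1\delta\sqrt{(\tau+T_P)(\tau+T_E)}+\beta(\tau+T_E).$$
These advances have total length at most $L$. The first run of audits, the last advance, and each interrupted advance with the audits after it cost $O(\tau+T_E)$ apiece. Summing gives (16). ∎

We return to the benchmark. Let $T^*$ be the infimum of the times $t$ for which some $\alpha$-safe governor achieves $\mathbb P(T\le t)\ge3/4$ on $f_0$.

**Theorem 3.** *Assume the hypotheses of Theorem 1, and let $\alpha\le1/(2+L/\delta+\tau/h)$.*

*(a) In case (a) of Theorem 1,*
$$T^*\asymp\min\Big\{\frac{L^2}{\delta^2}(\tau+T_P),\ \frac L\delta\sqrt{(\tau+T_P)(\tau+T_E)}\Big\}.$$

*(b) In case (b) of Theorem 1, $T^*\asymp(L/\delta)^2(\tau+T_P)$.*

*(c) In case (a), restrict $\mathcal F$ to plants with a certified decay $V(x(t),v)\le e^{-2t/\tau_0}V(x(0),v)$, where $\tau_0\ge2\tau$. Then the formula in (a) holds with $T_P$ and $T_E$ replaced by $\min\{T_P,\tau_0\}$ and $\min\{T_E,\tau_0\}$.*

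*The constants depend only on $\chi$ in (a) and (c), and are absolute in (b).*

*Proof.* (a), (b). The lower bounds are Theorem 1. Since $V(x(0),0)=\delta^2/4$, a single advance needs no audit. Use the exponent $\log(2/\alpha)$ and the gain $\kappa=\sqrt{h/\tau}/128$. By (7), some $N\asymp(L/\delta)^2(\tau+T_P)/h$ gives $aN\ge L$. Hold the reference when this advance ends. By Lemma 2, this governor is $\alpha$-safe and, on $f_0$, arrives by time $Nh$ with probability at least $1-\alpha$. This gives (b) and the first term in (a).

If the second term in (a) is the smaller one, then $L/\delta\ge\sqrt{(\tau+T_E)/(\tau+T_P)}$, so that term is at least $\tau+T_E$. Theorem 2 with $\hat\tau=\tau$ then attains it. The exponent in Theorem 2 is at most $2\log(1/\alpha)$ by the condition on $\alpha$.

(c) *Upper bound.* Only $\tau_0<T_E$ needs attention. A pause of length $\tau_0$ brings $V$ from $\delta^2$ below $\delta^2/4$, so it can replace an audit.

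If $\tau_0\le T_P$, alternate steps of size $\delta/2$ with pauses. This takes time $O(\tau_0L/\delta)$.

If $T_P<\tau_0$, alternate pauses with advances that use $N=\lceil\tau_0/h\rceil$, $\kappa=\sqrt{h/\tau}/128$ and the exponents $\ell_j$. On $f_0$, each of the first $O(L/\delta)$ advances covers $\gtrsim\delta\sqrt{\tau_0/(\tau+T_P)}\gtrsim\delta$, unless it reaches $r$. The total time is $O\big((L/\delta)\sqrt{\tau_0(\tau+T_P)}+\tau_0\big)$. Combine this with the single advance as in (a).

*Lower bound.* Repeat the proof of Theorem 1 with the truncated times. In (11), multiply the terms carrying $1/\tau$ by $\mu=1-\tau/\tau_0\ge1/2$, and add $-(x-\bar x_v)/\tau_0$ to the field. The new plant has the certified decay and obeys the same growth bound. The bounds $\|\xi^1-\xi^0\|\le\varepsilon\delta$, (13) and (14) remain valid.

Let $\rho^\sharp$ be the integral from $t_0$ of the right side of (12). Now
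$$\dot\rho=\mu\dot\rho^\sharp-\omega\rho,\qquad\omega=(1+\mu\varepsilon^2\psi^2)/\tau_0\le2/\tau_0.$$
If a fast crossing causes no violation, the argument of Part III shows that $\rho^\sharp$ reaches $4\delta$ at some first time $t_*\le t_1$. Put $\Phi(t)=\exp(-\int_t^{t_*}\omega)$. Integration by parts and $T'\le512c_0\tau_0$ give
$$\rho(t_*)=\mu\int_{t_0}^{t_*}\Phi\,d\rho^\sharp\ge4\delta\mu\,\Phi(t_0)\ge2\delta e^{-2T'/\tau_0}>\delta.$$
This is the required contradiction. ∎

### 4.1. Features of the proposed ERG

Apart from evaluating $\gamma$, $\bar x$ and $g$, Algorithm 1 needs $O(n)$ operations per sample and $O(n)$ memory. The reference at time $kh$ depends only on earlier samples, so a full period is available for computing it. No observer is used, and an upper bound on the noise is enough.

**Remark 1.** A margin that varies along the path can be handled by cutting the path into pieces whose consecutive margins differ by at most a factor of two, and dividing $\alpha$ among them. A passed audit at the end of one piece certifies the initial condition for the next.

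**Remark 2.** The condition $\Lambda h<\pi/2$ asks for more than four samples per period of the fastest rotation that Assumption 1 allows. Under it, Theorem 2 gives a time linear in $L$, up to a logarithm, for every sensor satisfying Assumption 3. This includes (Q). For any $\Lambda h>\pi/2$, the hypothesis of Theorem 1(b) holds once $d$ and $\tau/h$ are large, and the time becomes quadratic. No such threshold is claimed for additive noise with a known law.

## 5. Examples

The following examples are analytical. No simulations or experiments are reported.

### 5.1. Isotropic noise

Take the benchmark with sensor (G), $\Sigma=\sigma^2I_n$ and $\Lambda h\le1$, under the hypotheses of Theorem 3. Let $L\ge\sigma\sqrt{n\Lambda h}$. For all sufficiently small $\delta$,
$$T^*\asymp\frac{L\,\sigma^3\sqrt{n\Lambda}\;h^{3/2}}{\delta^4}\,\log\frac1\alpha.$$
Auditing before each step of size $\delta/2$ would be slower by a factor of order $\sigma\sqrt{n\Lambda h}/\delta$. The gain of [4], evaluated at $y_k$ in place of the state, is zero unless $\|y_k-\bar x_v\|<\delta$. That event has probability $O((\delta/\sigma)^n)$ per sample.

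### 5.2. A manipulator with unknown inertia

Consider a gravity-compensated manipulator under PD control, with joint positions $\xi$. Suppose its inertia matrix $M(\xi)$ is smooth, uniformly positive definite, and bounded together with its derivative. Up to normalization,
$$V=\dot\xi^\top M(\xi)\dot\xi+(\xi-v)^\top K_P(\xi-v).$$
The proof of Theorem 2 uses Assumption 1 only where $V\le\delta^2$, and it holds there.

A change of $v$ changes $V$ by an affine function of $\xi$. Hence $\beta=0$, and $g$ involves only $K_P$ and the path. The governor needs $K$ and $\Lambda$, but not $M$ itself. Only the position noise enters $T_P$. On a long path, the time $T_E$ needed to measure a noisy velocity therefore enters the leading term of (16) only through its square root.

## 6. Conclusion

A closed-form discrete-time ERG can operate safely at margins arbitrarily far below the sensor noise, without a model or a decay rate, provided $\Lambda h<\pi/2$. On a long path, the optimal worst-case time per unit margin is the geometric mean of $\tau+T_P$ and $\tau+T_E$. The matching lower bound was proved on a linear benchmark for polynomially small $\alpha$. For larger $\alpha$, a logarithmic gap remains.

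The constants have not been optimized. The competing plants in the lower bound obey the growth bound, but their Lipschitz constants are unrestricted. Sensor bias, process disturbances and noise inside the pre-stabilizing loop are not covered.

## References

[1] E. Garone, S. Di Cairano, I. Kolmanovsky, Reference and command governors for systems with constraints: A survey on theory and applications, *Automatica* 75 (2017) 306–328.

[2] E. Garone, M. M. Nicotra, Explicit reference governor for constrained nonlinear systems, *IEEE Trans. Automat. Control* 61 (2016) 1379–1384.

[3] M. M. Nicotra, E. Garone, The explicit reference governor: A general framework for the closed-form control of constrained nonlinear systems, *IEEE Control Syst. Mag.* 38(4) (2018) 89–107.

[4] M. A. Momani, M. Hosseinzadeh, Discrete-time implementation of explicit reference governor, arXiv:2405.20549 (2024).

[5] S. Nakano, M. Suzuki, M. Ohashi, N. Chikami, S. Otabe, Periodic event-triggered explicit reference governor for constrained attitude control on SO(3), arXiv:2604.04041 (2026).

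[6] D. Angeli, A. Casavola, E. Mosca, On feasible set-membership state estimators in constrained command governor control, *Automatica* 37 (2001).

[7] T. W. Nguyen, Robust data-driven output-feedback reference governor with quantified model uncertainty, arXiv:2611.21134 (2026).

[8] B. Hannaford, J.-H. Ryu, Time-domain passivity control of haptic interfaces, *IEEE Trans. Robot. Autom.* 18 (2002).

[9] D. Lee, K. Huang, Passive-set-position-modulation framework for interactive robotic systems, *IEEE Trans. Robot.* 26 (2010).

[10] P. Salamon, R. S. Berry, Thermodynamic length and dissipated availability, *Phys. Rev. Lett.* 51 (1983).

[11] H. Sandberg, J.-C. Delvenne, J. C. Doyle, On lossless approximations, the fluctuation-dissipation theorem, and limitations of measurements, *IEEE Trans. Automat. Control* 56 (2011).

[12] D. Hsu, S. M. Kakade, T. Zhang, A tail inequality for quadratic forms of subgaussian random vectors, *Electron. Commun. Probab.* 17 (2012).

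[13] Yu. I. Ingster, I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[14] E. Kaufmann, O. Cappé, A. Garivier, On the complexity of best-arm identification in multi-armed bandit models, *J. Mach. Learn. Res.* 17 (2016).

[15] R. Tandra, A. Sahai, SNR walls for signal detection, *IEEE J. Sel. Top. Signal Process.* 2 (2008).
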